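# Near-Minimax Offline Option Discovery from Unlabeled Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Options make offline reinforcement learning (RL) more sample-efficient when they are supplied to the learner. In practice they are extracted from unsegmented trajectories, a problem that Hu and Leung (2023) left open. We determine its minimax rate, up to logarithms, in the following setting.

The learner receives $K$ trajectories of length $H$, a finite class $\mathcal O$ of candidate options, and a finite class $\mathcal R$ containing the behavior policy. It receives no option labels, segment boundaries or subgoals. It competes with any deterministic hierarchical policy that has concentrability $C$ under *some* representation of the behavior policy by options. That representation need not be identifiable. The rate, capped at $H$, is

$$\tilde\Theta\left(H\sqrt{\frac{C(\tilde Z+m\log|\mathcal O|)}{K}}+\frac{HC\log|\mathcal R|}{K}\right).$$

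Here $m$ is the number of options the competitor uses, and $\tilde Z$ is the number of state-option pairs it uses at its decision states. The numbers of states and actions do not appear. We also prove an upper bound for large sets of decision states, assuming value realizability and Bellman completeness only where options can terminate. The results are statistical: if pseudorandom functions exist, no polynomial-time learner attains the rate in general.

## 1 Introduction

The options framework (Sutton et al., 1999) lets an agent plan with temporally extended behaviors. A successful recipe in offline RL first extracts such behaviors from logged trajectories and then learns to recombine them (Ajay et al., 2021; Yang et al., 2023). The resulting policy can be much better than the one that produced the data.

Hu and Leung (2023) explained part of this success. They showed that when the options are known and the data record them, the sample complexity depends on the number of states at which the optimal hierarchical policy makes decisions. Their bound for unlabeled state-action data still requires a given option set, and it grows with the total number of states. They asked how the theory could be brought to bear on offline option discovery.

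There are three obstacles.

- **Options are not identifiable.** Exponentially many option sets can explain the actions equally well and yet differ greatly in what their recombinations achieve.
- **Primitive states may never recur.** The transition kernel then cannot be estimated.
- **Whole trajectories may be poorly covered.** A recombination can be exponentially rare in the data even though each of its segments is common.

In this paper we overcome all three, assuming that the behavior policy lies in a known finite class $\mathcal R$. This class only has to model action probabilities and need not be hierarchical.

First, we propose **P**essimistic **O**ption **D**iscovery by **E**limination (PODE), which selects options, subgoals and a high-level policy together. It comes within $\epsilon\le H$ of any $C$-covered deterministic hierarchical policy after

$$\tilde O\left(\frac{CH^2(\tilde Z+m\log|\mathcal O|)}{\epsilon^2}+\frac{CH\log|\mathcal R|}{\epsilon}\right)$$

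episodes, without knowing $C$, $\tilde Z$ or $m$. Describing the hierarchy that is kept costs order $1/\epsilon^2$ per bit. Describing the behavior policy costs only order $1/\epsilon$ per bit.

Second, we prove that every term is necessary. Third, we extend the upper bound to value function approximation, under realizability and completeness at termination states only.

## 2 Related Work

**Learning with Options.** Online guarantees include those of Brunskill and Li (2014) and Fruit and Lazaric (2017). The closest work is that of Hu and Leung (2023), whose model and option-level concentrability we adopt. Deng and Hanna (2026) evaluate a given hierarchical policy from primitive transitions. Wibault et al. (2026) bound the offline error for given abstractions.

**Offline Option Discovery.** Likelihood-based methods include those of Ajay et al. (2021), Villecroze et al. (2022) and Salter et al. (2022). Ajay et al. bound the error of their skills when the optimal policy is close, on average, to the policies that generated the data. Yang et al. (2023) decompose the error of skill-based learning in linear MDPs. Zhang and Paschalidis (2021) study local convergence of EM for imitation. To our knowledge, no earlier work gives matching bounds for discovery and recombination with general classes.

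**Offline RL and Unknown Propensities.** Our elimination scheme is a form of Bellman-consistent pessimism (Xie et al., 2021). Robins and Ritov (1997) showed that ignorance of propensities is costly in large spaces, and one of our lower bounds adapts their idea. Wang and Shah (2020) showed that a sparse logistic propensity affects treatment-effect estimation only at second order, even without an outcome model. We obtain this effect for arbitrary finite classes, in a control problem that requires joining many latent segments.

We also borrow several proof ideas:

- tests between convex hulls (Le Cam, 1986);
- universal likelihood-ratio tests (Wasserman et al., 2020);
- optimistically tilted posteriors (Zhang, 2022);
- sequential doubly robust estimation (Jiang and Li, 2016);
- a Hellinger inequality from communication complexity (Bar-Yossef et al., 2004).

## 3 Preliminaries

### 3.1 Episodic MDP with Options

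The state and action spaces are finite but arbitrarily large. Each state includes its timestep in $[H]$, and the initial state $s_1$ is fixed. An MDP $M$ specifies the law of the reward and next state at each state-action pair. Rewards lie in a fixed finite subset of $[0,1]$. For behavior policies that ignore past rewards, randomized rounding makes this no restriction.

An option $o=(\pi^o,\beta^o)$ draws actions from $\pi^o(\cdot|s)$ and terminates on arrival at $s$ with probability $\beta^o(s)$. A deterministic hierarchical policy $\mu:\mathcal S\to\mathcal O$ starts $\mu(s_1)$ at $s_1$, and starts $\mu(s)$ whenever an option terminates at $s$. Its expected return is $V^\mu$.

Let $\theta^\mu(s,o)$ be the probability that $\mu$ *starts* $o$ at $s$, and $q^\mu(s,o)$ the probability that it *uses* $o$ at $s$. Its decision states are $B_\mu=\{s:\theta^\mu(s,\mu(s))>0\}$. Define

$$\overline Z=|B_\mu|,\qquad m=|\mu(B_\mu)|,\qquad \tilde Z=|\{(s,o):s\in B_\mu,\ q^\mu(s,o)>0\}|.$$

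The quantity $\overline Z$ is that of Hu and Leung, and $\overline Z\le\tilde Z\le m\overline Z$. We have $\tilde Z=\overline Z$ when options stop at every decision state they reach, as doorway options and fixed-length skills do.

### 3.2 Offline Option Discovery

The dataset consists of $K$ independent episodes of states, actions and rewards. They are generated by a behavior policy $\rho$, which may depend on the history of the episode.

**Assumption 1.** The learner knows a finite option class $\mathcal O$ and a finite class $\mathcal R\ni\rho$. We write $O=|\mathcal O|$ and $d=\log|\mathcal R|$.

A *controller* runs options as a hierarchical policy does, but may choose each new option randomly, using the whole past of the episode. Its options come from any finite set, which need not lie in $\mathcal O$ and may contain primitive actions. A controller $\omega$ *represents* $\rho$ if the two generate the same law of episodes in every MDP. Define $\theta^\omega$ and $q^\omega$ as above.

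**Definition 1 (Coverage).** The policy $\mu$ is *$C$-covered* if some controller $\omega$ representing $\rho$ satisfies $\theta^\mu(s,o)\le C\theta^\omega(s,o)$ for all $(s,o)$ in the true MDP.

This is Assumption 1 of Hu and Leung with the representation hidden. Any representation may be used, including one that the data collector never had in mind. Coverage implies $C\ge1$. It also implies

$$q^\mu\le Cq^\omega,\tag{1}$$

because $q^\mu$ and $q^\omega$ are obtained from $\theta^\mu$ and $\theta^\omega$ by the same nonnegative linear map.

**Theorem 1 (Information-theoretic lower bound).** *Let $C\ge3$, $H\ge4$, $\ell\ge2$, $\bar d\ge4$ and $K\ge1$, and let $3\le m\le z$ be integers. There are classes with $\log O\le\ell$ and $\log|\mathcal R|\le\bar d$, and a family of instances satisfying Assumption 1, such that the following hold.*

1. *In every instance, some $C$-covered $\mu^*$ with $\tilde Z=\overline Z\le z$ and at most $m$ options is optimal among all policies.*
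2. *Every learner, whatever kind of policy $\hat\pi$ it outputs, satisfies on some instance*

$$\mathbb E[V^{\mu^*}-V^{\hat\pi}]\ge c_0H\min\left\{1,\sqrt{\frac{C(z+m\ell)}K}+\frac{C\bar d}K\right\},$$

*where $c_0>0$ is an absolute constant.*

The proof is in Appendix B.

## 4 The PODE Algorithm

**Plans.** A plan $p=(B,\mu,\mathcal N)$ consists of a set of *hubs* $B\ni s_1$, a map $\mu:B\to\mathcal O$, and a set of *nodes* $\mathcal N\subseteq B\times\mathcal O$ containing every $(b,\mu(b))$. Its root is $z_1=(s_1,\mu(s_1))$.

The plan runs as $\mu$ does. It *fails* if an option terminates outside $B$, or if it is about to use an option $o$ at a hub $b$ with $(b,o)\notin\mathcal N$. Let $J(p)$ be the expected reward before failure, divided by $H$. Let $q^p(z)$ be the probability of reaching node $z$ before failure. Every extension of $\mu$ to $\mathcal S$ has value at least $HJ(p)$.

A *leg* from $z=(b,o)$ follows $o$ from $b$ until it reaches another hub, terminates elsewhere, or the episode ends. Let $u$ be its reward divided by $H$. For $V:\mathcal N\to[0,2]$, extended by zero, define $\delta=u+V^+-V(z)$. Here

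$$V^+=\beta^o(b')V(b',\mu(b'))+(1-\beta^o(b'))V(b',o)$$

if the leg ends at a hub $b'$, and $V^+=0$ otherwise. Thus $|\delta|\le3$. Put $\Delta_V(z)=\mathbb E\delta$ and $W_V(z)=\mathbb E\delta^2$. Telescoping along a run of the plan gives

$$J(p)-V(z_1)=\sum_zq^p(z)\Delta_V(z).\tag{2}$$

**Hypotheses.** By (2), a function $V$ that undervalues a plan has a positive residual somewhere. A *witness* is a pair $(g,\eta)$ with $g:\mathcal N\to[0,3]$ and $\eta\in(0,1]$. Given $p$, $V$ and a witness, we test

$$\mathfrak M_0=\{M:\Delta_V\le0\}\quad\text{against}\quad\mathfrak M_1=\{M:\Delta_V(z)\ge g(z)\ge\eta W_V(z)\text{ whenever }g(z)>0\}.$$

**Evidence.** Cut the episodes at every visit to a hub. This gives at most $KH$ *blocks* $y_1,y_2,\dots$, where block $e$ starts at hub $b_e$. For $\rho\in\mathcal R$, let $\rho_e$ be the policy that $\rho$ follows in block $e$, given the earlier data. A *splitting* writes it as a mixture

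$$\rho_e=\sum_{o:(b_e,o)\in\mathcal N}\kappa(o)\sigma_o+\Big(1-\sum_o\kappa(o)\Big)\sigma_\bot.$$

The component $\sigma_o$ begins with a leg from $(b_e,o)$ and, if that leg ends early, completes the block in any way. The component $\sigma_\bot$ is arbitrary. Splittings form a nonempty compact set, so we can define

$$\alpha_e(\rho)=\max_{\text{splittings}}\sum_o\kappa(o)g(b_e,o),\qquad G(\rho)=\sum_e\alpha_e(\rho).$$

The evidence $G(\rho)$ replaces the weighted visit count that labels would provide. It is determined by $\rho$ and the unlabeled data.

**Definition 2 (Test with threshold $G_0$).** For $x\ge1$, a randomized test has *level $x$ and threshold $G_0$* if, for every $\rho\in\mathcal R$,

$$\begin{aligned}\mathbb P_{\rho,M}(\text{reject})&\le6e^{-x}&&\text{for all }M\in\mathfrak M_0,\\ \mathbb P_{\rho,M}(\text{not reject},\ G(\rho)\ge G_0)&\le6e^{-x}&&\text{for all }M\in\mathfrak M_1.\end{aligned}$$

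Let $\mathcal E=\{2^{-i}:0\le i\le\log_2(120KH)\}$.

> **Algorithm 1: PODE**
>
> 1. **Input:** data; $\xi\in(0,1)$; a testing subroutine; and finitely many plans $p$ with weights $w_p>0$ summing to at most 1. Each plan has a finite set $\mathcal V_p$ of functions $V$ and a finite set $\mathcal G_p$ of functions $g$.
> 2. For each $p$, set $x_p=\log\big(24|\mathcal V_p||\mathcal G_p||\mathcal E|/(w_p\xi)\big)$.
> 3. Eliminate $V\in\mathcal V_p$ if the test at level $x_p$ rejects for some $(g,\eta)\in\mathcal G_p\times\mathcal E$.
> 4. Let $\underline J(p)$ be the least $V(z_1)$ among the survivors, or zero if there are none.
> 5. **Output:** a plan $\hat p$ maximizing $\underline J$, and any extension $\hat\mu$ of it.

**Theorem 2 (Suboptimality of PODE).** *Let Assumption 1 hold, let the inputs be independent of the data being tested, and let the tests satisfy Definition 2. Fix $\epsilon>0$ and an input plan $p^*$. Suppose that:*

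*(a) Every input plan $p$ has some $V\in\mathcal V_p$ with $\Delta_V\le0$ and $V(z_1)\le J(p)+\epsilon$.*

*(b) Every $V\in\mathcal V_{p^*}$ with $V(z_1)\le J(p^*)-\epsilon$ has a nonrandom witness in $\mathcal G_{p^*}\times\mathcal E$ for which $M\in\mathfrak M_1$. With probability at least $1-\xi/4$, all these witnesses have evidence at least their thresholds.*

*Then $J(\hat p)\ge J(p^*)-2\epsilon$ with probability at least $1-3\xi/4$.*

The proof is in Appendix C.

## 5 Testing Subroutines and Suboptimality Analysis

### 5.1 Testing without Labels

Fix a maximizing splitting of each $\rho_e$. Consider the variable that equals the $\delta$ of the initial leg when the mixture picks an $o$ with $g(b_e,o)>0$, and equals zero otherwise. Let $f_e^\rho(y_e)$ be its conditional mean given the block, with $f_e^\rho=0$ on blocks that $\rho_e$ cannot produce. Transition probabilities cancel from this conditional mean, so it can be computed without knowing $M$.

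Write $\rho(y)$ for the product of the action probabilities of $\rho$ on the dataset $y$.

> **Subroutine 2: Tilted likelihood.** Reject if
> $$\max_{\rho\in\mathcal R}\ \rho(y)\prod_e\Big(1+\frac\eta6f_e^\rho(y_e)\Big)\ \ge\ e^{d+x}\max_{\rho\in\mathcal R}\rho(y).$$

This test is explicit, but it pays for $\mathcal R$ at first order. The next one removes that cost. Put $L=\lceil\log_4(4KH)\rceil$ and $\Lambda=12(L+1)$.

> **Subroutine 3: Minimax test.** Set $G_0=160\big(x/\eta+\Lambda(d+x)\big)$. Reject with probability $\varphi(y)$, where $\varphi:\{\text{datasets}\}\to[0,1]$ minimizes
> $$\sup_{\rho\in\mathcal R,\,M\in\mathfrak M_0}\mathbb E_{\rho,M}\,\varphi+\sup_{\rho\in\mathcal R,\,M\in\mathfrak M_1}\mathbb E_{\rho,M}\big[(1-\varphi)\,\mathbb I[G(\rho)\ge G_0]\big].\tag{3}$$

An empty supremum is zero. Problem (3) is a finite-dimensional convex program that depends only on the learner's inputs.

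**Theorem 3 (Thresholds).** *At level $x$, Subroutine 2 has threshold $27(d+x)/\eta$, and Subroutine 3 has threshold $160(x/\eta+\Lambda(d+x))$.*

The proof is in Appendix D. In applications $\eta$ is proportional to the target accuracy, so it matters that the second threshold does not divide $d$ by $\eta$.

**Remark 1.** Three ideas give the second threshold.

1. By duality we may assume a prior on $(\rho,M)$. Averaging $M$ given $\rho$ leaves only $2|\mathcal R|$ environments, so the environment becomes learnable although no model class was assumed.
2. Errors in the policy and in the environment then enter through their product. Lemma 1 bounds this product without a horizon factor.
3. An accurate estimate of $\rho$ need not admit a splitting that contains the useful options. We therefore tilt the estimate toward policies with large evidence, and show that the evidence gained pays for the resulting bias.

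### 5.2 Discovering Options and Subgoals

Use half of the episodes to list the visited states. Run PODE on the other half, with all plans whose hubs are on this list. Let $\mathcal V_p$ and $\mathcal G_p$ contain all functions on a grid. Appendix E specifies the grid and the weights.

**Theorem 4 (Suboptimality with unknown subgoals).** *Let Assumption 1 hold and let $\mu$ be any $C$-covered deterministic hierarchical policy over $\mathcal O$. Put $\iota=\log(4KH/\xi)$ and $D=\tilde Z\iota+m\log O$. With probability at least $1-\xi$, PODE with Subroutine 3 satisfies*

$$V^\mu-V^{\hat\mu}\le cH\left(\sqrt{\frac{CD}K}+\frac{C\iota(D+d)}K\right),\tag{4}$$

*where $c$ is an absolute constant. With Subroutine 2, the bound is $cH\sqrt{C(D+d)/K}$. The algorithm does not use $C$, $\tilde Z$ or $m$.*

Whenever (4) is nontrivial, $CD/K\le\sqrt{CD/K}$. Taking $\xi=1/(2K)$ therefore gives a bound in expectation that matches Theorem 1 up to logarithms in $K$ and $H$.

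**Remark 2.** Consider a chain of $n$ rooms joined by doorways. At each doorway the data collector picks uniformly among $C$ unknown skills, one of which is good. The best sequence has probability $C^{-n}$, and states inside the rooms may never repeat. Theorem 4 still reaches error $\epsilon H$ with $\tilde O(Cn\log O/\epsilon^2+Cd/\epsilon)$ episodes.

### 5.3 Function Approximation at Termination States

When decision states are numerous, we use a finite class $\Pi$ of deterministic hierarchical policies. Each member specifies its own options.

For $\mu\in\Pi$, the hubs are $s_1$ and all states at which one of its options can terminate. The nodes are the pairs $(b,\mu(b))$, together with the pairs $(b,o)$ such that $b\ne s_1$, $o$ is an option of $\mu$, and $\beta^o(b)<1$. This plan never fails.

**Assumption 2.** Each $\mu\in\Pi$ comes with classes $\mathcal V_\mu$ and $\mathcal V'_\mu$ of functions on its nodes, each of size at most $N$. Members of $\mathcal V_\mu$ take values in $[0,1]$.

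- *Realizability:* for every $\mu\in\Pi$, the class $\mathcal V_\mu$ contains the expected remaining return of $\mu$ divided by $H$.
- *Completeness:* for the competitor $\mu$, we have $V+\Delta_V\in\mathcal V'_\mu$ for all $V\in\mathcal V_\mu$.

**Theorem 5 (Suboptimality with function approximation).** *Let Assumptions 1 and 2 hold for a $C$-covered competitor $\mu\in\Pi$. Suppose that no episode visits more than $Z$ hubs of $\mu$, and put $D'=\log(|\Pi|N)+\iota$. With probability at least $1-\xi$, PODE with Subroutine 3 and the inputs in Appendix F satisfies*

$$V^\mu-V^{\hat\mu}\le cH\left(\sqrt{\frac{CZD'}K}+\frac{C\iota(D'+d)}K\right).$$

For skills of fixed length $k$, we have $Z=\lceil H/k\rceil$, and no value function is assumed inside a skill. We do not claim a matching lower bound for Theorem 5.

### 5.4 Further Discussion

- **Comparison with given options.** With labels, Hu and Leung obtain $\tilde O\big(\sqrt{CH^3Z^*\overline Z/K}\big)$, where $Z^*$ is the expected number of decisions. For a small option class with $\tilde Z=\overline Z$, our leading term is $\tilde O\big(\sqrt{CH^2\overline Z/K}\big)$ without labels. Their bound for state-action data is not directly comparable. It needs no class $\mathcal R$ and uses a different coverage coefficient, but it grows with the number of states.

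- **Action likelihood cannot select the options.** Take the first construction in Appendix B with one hub, $\tau=1/4$ and a random $\zeta$. All $2^{n-1}$ complementary pairs of options explain the actions exactly. A pair chosen independently of the outcomes contains, in expectation, an option that is correct on at most a fraction $1/2+1/(2\sqrt n)$ of the contexts. For $n\ge2$, committing to such a pair loses $\Omega(H)$ at every sample size.

- **Computation.** In the second construction, take $p=1$ and $C=3$, and replace the parity by a pseudorandom function with a $k$-bit key (Goldreich et al., 1986). With a truly random function, the two worlds agree unless a context repeats. Hence no learner running in time polynomial in $k$ distinguishes them, and every such learner loses $\Omega(H)$. Theorem 4 reaches any fixed relative accuracy there with $\tilde O(k)$ episodes.

## 6 Conclusions

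For finite option classes and a realizable finite behavior class, we determined the minimax rate of offline option discovery up to logarithms. Neither labels nor identifiability are needed, and the number of primitive states does not enter. It remains open to find natural classes on which this rate can be attained efficiently, and to determine the effect of a misspecified behavior class.

## A Notations

Blocks and datasets are paths in finite trees whose coordinates alternate between actions and outcomes. An outcome is a reward and a next state. A *policy* gives an action distribution at every prefix where an action is due. An *environment* does the same for outcomes.

We identify each with its weight, $\rho(y)$ or $M(y)$, which is the product of its own probabilities along the path $y$. The law of the path is $\rho M$, so $\sum_y\rho(y)M(y)=1$ for every pair.

Convex combinations of policy weights are policy weights, and the same holds for environments. In particular, a mixture of MDPs is an environment on datasets. Conditionally on earlier blocks, its next block follows a mixture of the same MDPs.

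Write $\mathsf h^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. We use the pointwise bound

$$P\le2Q+2(\sqrt P-\sqrt Q)^2.\tag{5}$$

For i.i.d. $Y_k\in[0,R]$, Markov's inequality and the bound $e^{-v}\le1-v/2$ on $[0,1]$ give

$$\mathbb P\Big(\sum_{k\le K}Y_k<K\,\mathbb EY_1/2-Rt\Big)\le e^{-t}.\tag{6}$$

## B Proof of Theorem 1

Both constructions have actions $\{0,1\}$ and two absorbing chains. The good chain pays 1 per step, and the dead chain pays nothing. All other rewards are zero.

**First construction.** Fix integers $I,n\ge1$ and $\zeta\in\{0,1\}^{I\times n}$. The MDP is as follows.

- From $s_1$ the process moves to a uniformly random hub $b_i$, $i\in[I]$.
- At $b_i$, action 0 leads to the dead chain. Action 1 leads to a context $(i,j)$, with $j$ uniform in $[n]$.
- At $(i,j)$, action $\zeta_{ij}$ leads to the good chain with probability $1/2+\tau$, and the other action does so with probability $1/2-\tau$. Otherwise the process enters the dead chain.

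The good chain pays $H-3$ in total.

The option $o_\circ$ always plays 0 and terminates exactly at hubs. For $v\in\{0,1\}^n$, the option $o_v$ never terminates. It plays 1 at hubs, $v_j$ at $(i,j)$, and 0 elsewhere. Thus $O=2^n+1$.

The controller starts with $o_\circ$. At $b_i$ it chooses $o_{\zeta_i}$ and $o_{\mathbf 1-\zeta_i}$ with probability $1/C$ each, and $o_\circ$ otherwise. The behavior policy it represents does not depend on $\zeta$, so we may take $|\mathcal R|=1$.

The policy that chooses $o_\circ$ at $s_1$ and $o_{\zeta_i}$ at $b_i$ is optimal and $C$-covered. It has $\tilde Z=\overline Z=I+1$ and at most $\min\{I,2^n\}+1$ options.

Take $\tau=\frac18\min\{1,\sqrt{CIn/K}\}$. An episode visits a given context with probability $2/(CIn)$. Flipping one entry of $\zeta$ therefore changes the law of the data by KL divergence at most $32K\tau^2/(CIn)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

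For the output policy, let $\chi_{ij}(a)$ be the probability, given hub $b_i$, that it plays 1 there and would then play $a$ at $(i,j)$. We have $\chi_{ij}(0)+\chi_{ij}(1)\le1$, and the suboptimality is at least

$$\frac{2\tau(H-3)}{In}\sum_{i,j}\big(1-\chi_{ij}(\zeta_{ij})\big).$$

Pairing instances that differ only in $\zeta_{ij}$ shows that each summand has mean at least $1/4$ under uniform $\zeta$. The mean suboptimality is thus at least $\tau(H-3)/2$. The choices $(I,n)=(z-1,1)$ and $(I,n)=(m-1,\lfloor\ell\rfloor)$ give the terms in $z$ and $m\ell$.

**Second construction.** Let $k=\lfloor\bar d\rfloor$, $p=\min\{1,Ck/(16K)\}$ and $\zeta\in\mathbb F_2^k$. The MDP is as follows.

- At $s_1$, action 0 leads to a waiting state, and from there to the good chain with probability $7p/12$.
- At $s_1$, action 1 leads with probability $p$ to a uniform context $v\in\mathbb F_2^k$.
- At $v$, action 1 leads to the good chain exactly when $\langle\zeta,v\rangle=1$ in world A. It does so with probability $2/3$ in world B.

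All other transitions lead to the dead chain. The good chain pays $H-2$.

There are three options. For $a\in\{0,1\}$, the option $o_a$ always plays $a$ and never terminates. The option $o_2$ plays 1 and terminates after one step.

The controller starts $o_1$ and $o_2$ with probability $1/C$ each, and $o_0$ otherwise. After $o_2$ it chooses $o_{\langle\zeta,v\rangle}$ at a context $v$, and $o_1$ elsewhere. Hence $|\mathcal R|\le2^k$.

Running $o_0$ is optimal in world A, and running $o_1$ is optimal in world B. Both are $C$-covered and have $\tilde Z=1$. In either world, the wrong first action loses at least $p(H-2)/12$.

Let $\zeta$ be uniform. The first transitions have the same law in both worlds. If the visited contexts are linearly independent, their parities are independent fair bits. In both worlds, the visits then independently produce

- action 0, with probability $1/4$;
- action 1 followed by the good chain, with probability $1/2$;
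- action 1 followed by the dead chain, with probability $1/4$.

Later steps reveal nothing more.

The number of visits has mean $2pK/C\le k/8$, so it exceeds $k/2$ with probability at most $1/4$. At most $k/2$ uniform vectors are dependent with probability at most $2^{-k/2}\le1/4$. The two data laws are therefore within total variation $1/2$, and the mean suboptimality is at least $p(H-2)/48$.

Choosing the family with the largest of the three bounds proves the theorem. ∎

## C Proof of Theorem 2

For each plan, fix the function given by (a). The probability that any of these functions is eliminated is at most $\sum_p6|\mathcal G_p||\mathcal E|e^{-x_p}\le\xi/4$. Outside this event, every plan has a survivor and satisfies $\underline J(p)\le J(p)+\epsilon$.

By (b), every $V\in\mathcal V_{p^*}$ with $V(z_1)\le J(p^*)-\epsilon$ is eliminated, except with probability at most $\xi/4+6|\mathcal V_{p^*}|e^{-x_{p^*}}\le\xi/2$. Outside both events,

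$$J(\hat p)+\epsilon\ge\underline J(\hat p)\ge\underline J(p^*)\ge J(p^*)-\epsilon.\qquad∎$$

## D Proof of Theorem 3

In a block generated by $\rho_e$ and an MDP $M$, the definition of $f_e^\rho$ and Jensen's inequality give

$$\mathbb Ef_e^\rho=\sum_{o:g(b_e,o)>0}\kappa(o)\Delta_V(b_e,o),\qquad\mathbb E(f_e^\rho)^2\le\sum_{o:g(b_e,o)>0}\kappa(o)W_V(b_e,o).$$

Moreover $|f_e^\rho|\le3$. Consequently

$$\begin{aligned}&\mathbb Ef_e^\rho\le0&&\text{if }M\in\mathfrak M_0,\\&\mathbb Ef_e^\rho\ge\alpha_e(\rho),\quad\mathbb E(f_e^\rho)^2\le\alpha_e(\rho)/\eta&&\text{if }M\in\mathfrak M_1.\end{aligned}\tag{7}$$

By linearity, (7) also holds for mixtures of MDPs from the respective sets. Below, we pad the dataset with empty blocks so that there are exactly $KH$.

### D.1 Subroutine 2

Let $\lambda=\eta/6$ and let $\rho$ be the true policy. If $M\in\mathfrak M_0$, then for each $\rho'\in\mathcal R$ the product $\prod_e(\rho'_e/\rho_e)(1+\lambda f_e^{\rho'})$ is a nonnegative supermartingale. Rejection requires one of these products to reach $e^{d+x}$, which has probability at most $e^{-x}$.

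Now let $M\in\mathfrak M_1$. Since $(1+t)^{-1}\le1-t+2t^2$ for $t\ge-1/2$, (7) gives

$$\mathbb E\big[(1+\lambda f_e^\rho)^{-1}\mid\text{past}\big]\le e^{-\eta\alpha_e(\rho)/9}.$$

By Markov's inequality, each of the following fails with probability at most $e^{-x}$:

$$\sum_e\log(1+\lambda f_e^\rho)\ge\eta G(\rho)/9-x,\qquad\max_{\rho'}\rho'(y)\le e^{d+x}\rho(y).$$

Together they force rejection when $G(\rho)\ge27(d+x)/\eta$.

### D.2 Subroutine 3

We use two lemmas, proved in Appendix G. In both, $\rho,\hat\rho$ are policies and $M,\hat M$ are environments on one finite tree, and $\mathsf h^2=\mathsf h^2(\rho M,\hat\rho\hat M)$.

**Lemma 1.** *We have $\sum_y|\rho-\hat\rho|\,|M-\hat M|\le4\mathsf h^2$ and $\mathsf h^2(\hat\rho M,\hat\rho\hat M)\le2\mathsf h^2$.*

**Lemma 2.** *Given $\hat\rho$, $\hat M$ and $f$ with $|f|\le3$, there is a function $X$ such that $|X|\le\Lambda$, $\mathbb E_{\hat\rho\hat M}X^2\le\mathbb E_{\hat\rho\hat M}f^2$, and, for all $\rho$ and $M$,*

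$$|\mathbb E_{\rho M}X-\mathbb E_{\hat\rho M}f|\le4\Lambda\mathsf h^2+12\cdot4^{-L}.$$

**Step 1. Duality.** If either hypothesis is empty, a constant test works. Otherwise, each supremum in (3) may be taken over finitely supported priors. The objective is then affine in the priors and in $\varphi$, and $\varphi$ ranges over a compact cube. The minimax theorem (Sion, 1958) lets us exchange the minimum and the supremum.

It therefore suffices to fix priors $\Pi_i$ on $\mathcal R\times\mathfrak M_i$, for $i=0,1$, and construct a test whose two average errors sum to at most $6e^{-x}$.

For each $\rho$ with positive mass under $\Pi_i$, let $M^{i,\rho}$ be the mixture of MDPs under $\Pi_i(\cdot|\rho)$, viewed as an environment on datasets. Since $G(\rho)$ does not involve $M$, it suffices to bound the errors under each law $\mathbb P=\rho M^{i,\rho}$.

Let $\hat M$ be the uniform average of the $M^{1,\rho}$, and $\check M$ the uniform average of the $M^{0,\rho}$. Then

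$$\hat M\ge e^{-d}M^{1,\rho},\qquad\check M\ge e^{-d}M^{0,\rho}.\tag{8}$$

Let $\hat M_e$ be the conditional environment of block $e$ under $\hat M$. It is a mixture of members of $\mathfrak M_1$. After a past of weight zero, let it be any member of $\mathfrak M_1$.

**Step 2. An optimistic estimate of the behavior policy.** Put $\gamma=1/(40\Lambda)$ and define a distribution on $\mathcal R$ by

$$\nu_e(\rho)\propto\exp\Big(\gamma\sum_{j\le e}\alpha_j(\rho)\Big)\prod_{j<e}\rho_j(y_j).$$

It is determined before block $e$. Set

$$\hat\rho_e=\sum_\rho\nu_e(\rho)\rho_e,\qquad\hat\alpha_e=\sum_\rho\nu_e(\rho)\alpha_e(\rho),\qquad\hat f_e=\frac{\sum_\rho\nu_e(\rho)\rho_ef_e^\rho}{\hat\rho_e},$$

with $0/0=0$. By linearity and Jensen's inequality, (7) holds for $(\hat\rho_e,\hat f_e,\hat\alpha_e)$. Write $\hat\rho(y)=\prod_e\hat\rho_e(y_e)$ and $\hat G=\sum_e\hat\alpha_e$.

Let $U_e=\sum_\rho\prod_{j\le e}e^{\gamma\alpha_j(\rho)}\rho_j(y_j)$, so that $U_0=e^d$. Jensen's inequality gives

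$$\frac{U_e}{U_{e-1}}=\frac{\hat\rho_e(y_e)}{\mathbb E_{\rho\sim\nu_e}e^{-\gamma\alpha_e(\rho)}}\le e^{\gamma\hat\alpha_e}\hat\rho_e(y_e).$$

Multiplying over $e$ yields, for every $\rho\in\mathcal R$,

$$\rho(y)e^{\gamma G(\rho)}\le e^{d+\gamma\hat G}\hat\rho(y).\tag{9}$$

**Step 3. The test.** Let $X_e$ be the function given by Lemma 2 for $(\hat\rho_e,\hat M_e,\hat f_e)$, and let $T=\sum_eX_e(y_e)$. Reject if all three of the following hold:

$$\text{(i) }\hat M(y)\ge e^{-d-x}\check M(y),\qquad\text{(ii) }\hat G\ge G_0/2,\qquad\text{(iii) }T\ge\hat G/2.$$

**Step 4. Concentration.** Fix $\mathbb P=\rho M^{i,\rho}$. Write $P_e=\rho_eM_e$ for the conditional law of block $e$, and put

$$\hat P_e=\hat\rho_e\hat M_e,\qquad\mathsf h_e^2=\mathsf h^2(P_e,\hat P_e),\qquad F=\sum_e\mathbb E_{\hat\rho_eM_e}\hat f_e.$$

By (7), $F\le0$ if $i=0$, and $F\ge\hat G$ if $i=1$.

We have $\mathbb E_{P_e}\sqrt{\hat P_e/P_e}\le e^{-\mathsf h_e^2/2}$. So, with probability at least $1-e^{-x}$,

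$$\sum_e\mathsf h_e^2\le\log\frac{\rho(y)M^{i,\rho}(y)}{\hat\rho(y)\hat M(y)}+2x.$$

When (i) holds, (8) gives $\hat M(y)\ge e^{-2d-x}M^{i,\rho}(y)$ for either value of $i$. Combining this with (9) and $G(\rho)\ge0$ gives

$$\sum_e\mathsf h_e^2\le3(d+x)+\gamma\hat G.\tag{10}$$

Since $\hat M_e$ is a mixture over $\mathfrak M_1$, Lemma 2 together with (5) and (7) gives

$$\mathbb E_{P_e}X_e^2\le2\hat\alpha_e/\eta+2\Lambda^2\mathsf h_e^2.$$

Let $\lambda=(16/\eta+2\Lambda)^{-1}$ and $\varsigma=(-1)^i$. Using $e^t\le1+t+t^2$ for $|t|\le1$ and Markov's inequality, with probability at least $1-e^{-x}$,

$$\varsigma\sum_e(X_e-\mathbb E_{P_e}X_e)\le\lambda\sum_e\mathbb E_{P_e}X_e^2+\frac x\lambda\le\frac{\hat G}8+\Lambda\sum_e\mathsf h_e^2+\frac{16x}\eta+2\Lambda x.$$

Lemma 2 and the choice of $L$ also give

$$\Big|\sum_e\mathbb E_{P_e}X_e-F\Big|\le4\Lambda\sum_e\mathsf h_e^2+\Lambda.$$

Add the last two bounds, and use (10) and $5\Lambda\gamma=1/8$. Outside an event of probability $2e^{-x}$, condition (i) implies

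$$\varsigma(T-F)\le\frac{\hat G}4+\frac{16x}\eta+18\Lambda(d+x)<\frac{\hat G}4+\frac{G_0}8.\tag{11}$$

**Step 5. The two errors.** Let $i=0$. Conditions (i) and (ii), together with (11), give $T<\hat G/2$. The test therefore rejects with probability at most $2e^{-x}$.

Let $i=1$. By Markov's inequality, each of the bounds $\check M(y)\le e^xM^{1,\rho}(y)$ and $\hat\rho(y)\le e^x\rho(y)$ fails with probability at most $e^{-x}$. The first bound and (8) give (i). If $G(\rho)\ge G_0$, the second bound and (9) give

$$\hat G\ge G_0-40\Lambda(d+x)\ge G_0/2,$$

which is (ii). Then (11) gives $T>3\hat G/4-G_0/8\ge\hat G/2$, which is (iii). The second error is thus at most $4e^{-x}$.

The two errors sum to at most $6e^{-x}$, as required. ∎

## E Proof of Theorem 4

By changing $c$, we may assume that there are $2K$ episodes, with $K$ in each half. We may also assume $\tilde Z\le K$, since otherwise the bound is trivial.

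Let $\epsilon$ be the claimed bound divided by $3H$. We may assume $\epsilon\le1$, and for large $c$ we have $\epsilon\ge4/K$. Let $\omega$ be the controller from Definition 1, and put $t=\log(4\tilde Z/\xi)$.

**Step 1. Inputs.** Let $\mathcal V_p$ and $\mathcal G_p$ consist of all functions into $[0,2]$ and $[0,3]$, respectively, whose values are multiples of $1/(KH)$.

A plan is determined by its nodes, each marked according to whether its option is the one selected at its hub. The list has at most $KH$ states. So at most $O^j(2KHj)^n$ plans have $n$ nodes and $j$ distinct options. Give each such plan the weight

$$w_p=2^{-n-j}O^{-j}(2KHj)^{-n}.$$

These weights sum to at most 1.

To verify condition (a) of Theorem 2, define $V(z)$ backward in time by rounding $\mathbb E[u+V^+]$ up to the grid. Then $\Delta_V\le0$. At each node, $V$ exceeds the plan's true normalized value by at most $1/K$. Hence $V\in\mathcal V_p$ and $V(z_1)\le J(p)+\epsilon$.

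**Step 2. The target plan.** A decision state $b$ with $\theta^\mu(b,\mu(b))>Ct/K$ is visited by $\rho$ with probability greater than $t/K$. With probability at least $1-\xi/4$, all such states appear in the first half. Condition on a first half for which this happens.

Let $p^*$ have as hubs the listed decision states of $\mu$, and as nodes the pairs at these hubs with $q^\mu>0$. It fails only when $\mu$ makes a decision at an unlisted state. Hence

$$J(p^*)\ge V^\mu/H-C\tilde Zt/K\ge V^\mu/H-\epsilon.$$

Also $x_{p^*}=O(D)$, and (1) gives $q^{p^*}\le Cq^\omega$.

**Step 3. Witnesses.** Fix $V\in\mathcal V_{p^*}$ with $V(z_1)\le J(p^*)-\epsilon$. Put $\Delta^+=\sum_zq^{p^*}(z)\max\{\Delta_V(z),0\}$. By (2), $\Delta^+\ge\epsilon$.

Run $p^*$. Let $Y_j\in[0,3]$ be the normalized reward before its $j$th node, plus $V$ at that node. After the last leg, the value of $V$ is taken to be zero. The $\delta$ of the $j$th leg is a conditional mean of $Y_{j+1}-Y_j$, and

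$$(Y_{j+1}-Y_j)^2=(3-Y_{j+1})^2-(3-Y_j)^2+2(3-Y_j)(Y_{j+1}-Y_j).$$

Summing over $j$ and taking expectations gives

$$\sum_zq^{p^*}(z)W_V(z)\le9+6\Delta^+.$$

Choose $\eta\in\mathcal E\cap(\epsilon/120,\epsilon/60]$. Let $g(z)$ be $\Delta_V(z)$ rounded down to the grid if the result is at least $\eta W_V(z)$, and let $g(z)=0$ otherwise. Then $M\in\mathfrak M_1$ and

$$g\ge\max\{\Delta_V,0\}-\eta W_V-\frac1{KH}.$$

Since $\sum_zq^{p^*}(z)\le H$, it follows that

$$\sum_zq^{p^*}(z)g(z)\ge\Delta^+-\eta(9+6\Delta^+)-\frac1K\ge\frac34\Delta^+-\frac1K\ge\frac\epsilon2.\tag{12}$$

**Step 4. Evidence.** Let $\kappa_e^\omega(o)$ be the conditional probability, under $\omega$, that $o$ is in use at $b_e$, given the observed history up to $b_e$. Conditioning on the option in use gives a splitting of $\rho_e$ with these weights. Hence

$$G(\rho)\ge\sum_z\tilde N(z)g(z),\qquad\text{where }\tilde N(b,o)=\sum_{e:b_e=b}\kappa_e^\omega(o).\tag{13}$$

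Each $\tilde N(z)$ is a sum of $K$ i.i.d. variables in $[0,1]$ with mean $q^\omega(z)$. By (6), with probability at least $1-\xi/4$, every node of $p^*$ satisfies $\tilde N(z)\ge Kq^\omega(z)/2-t$. On this one event, (12) and (13) give, for all the witnesses of Step 3,

$$G(\rho)\ge\frac{K\epsilon}{4C}-3\tilde Zt.$$

Here $\tilde Zt=O(D)$. By Theorem 3, the threshold is $O(D/\epsilon+\iota(D+d))$ for Subroutine 3 and $O((D+d)/\epsilon)$ for Subroutine 2. For a sufficiently large absolute constant $c$, the evidence exceeds the relevant threshold.

This verifies condition (b). Theorem 2 and Step 2 now give $V^\mu-V^{\hat\mu}\le3H\epsilon$ with probability at least $1-\xi$. ∎

## F Proof of Theorem 5

Use the plans of Section 5.3 with uniform weights and the classes $\mathcal V_\mu$. Set

$$\mathcal G_\mu=\big\{(V'-V)\,\mathbb I[9\eta\le V'-V\le3]:V\in\mathcal V_\mu,\ V'\in\mathcal V'_\mu,\ \eta\in\mathcal E\big\}.$$

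Then $x_\mu=O(D')$, and realizability gives condition (a) of Theorem 2. Let $\epsilon$ be the claimed bound divided by $2H$. As before, we may assume $1/K\le\epsilon\le1$.

For the competitor $\mu$, fix $V\in\mathcal V_\mu$ with $V(z_1)\le V^\mu/H-\epsilon$. Choose $\eta\in\mathcal E\cap(\epsilon/(36Z),\epsilon/(18Z)]$ and put $g=\Delta_V\,\mathbb I[\Delta_V\ge9\eta]$. Completeness gives $g\in\mathcal G_\mu$, and $W_V\le9$ gives $M\in\mathfrak M_1$. By (2),

$$\sum_zq^\mu(z)g(z)\ge\epsilon-9\eta Z\ge\epsilon/2.$$

The right side of (13) is a sum of $K$ i.i.d. variables in $[0,3Z]$. By (1), their mean is at least $\epsilon/(2C)$. Apply (6) with a union bound over $V$. With probability at least $1-\xi/4$, all these witnesses satisfy

$$G(\rho)\ge\frac{K\epsilon}{4C}-3Z\log\frac{4N}\xi.$$

For large $c$, this exceeds the threshold, which is $O(ZD'/\epsilon+\iota(D'+d))$. Theorem 2 completes the proof. ∎

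## G Proofs of Auxiliary Lemmas

### G.1 Proof of Lemma 1

Each of the four products of a policy and an environment sums to one. By the AM–GM inequality,

$$\sum_y(\sqrt\rho-\sqrt{\hat\rho})^2(M+\hat M)=4-2\sum_y\sqrt{\rho\hat\rho}\,(M+\hat M)\le4-4\sum_y\sqrt{\rho\hat\rho M\hat M}=2\mathsf h^2.$$

This is the argument of Bar-Yossef et al. (2004). Symmetrically,

$$\sum_y(\sqrt M-\sqrt{\hat M})^2(\rho+\hat\rho)\le2\mathsf h^2,$$

which implies the second claim.

For the first claim, write $|\rho-\hat\rho||M-\hat M|=ab$, where

$$a=|\sqrt\rho-\sqrt{\hat\rho}|\,(\sqrt M+\sqrt{\hat M}),\qquad b=|\sqrt M-\sqrt{\hat M}|\,(\sqrt\rho+\sqrt{\hat\rho}).$$

The two bounds above give $\sum_ya^2\le4\mathsf h^2$ and $\sum_yb^2\le4\mathsf h^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

### G.2 Proof of Lemma 2

We treat $|f|\le1$ and multiply by 3 at the end.

Let $v_t$ be the mean of $f$ when the first $t$ coordinates are fixed and the rest are drawn from $\hat\rho$ and $\hat M$. It is defined at every prefix. Write $v_t=v_0+\phi_t+\psi_t$, where $\phi$ collects the increments at outcomes and $\psi$ collects those at actions. Then:

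- $\phi$ is a martingale under $\rho'\hat M$ for every policy $\rho'$;
- $\psi$ is a martingale under $\hat\rho M'$ for every environment $M'$.

Let $\sigma$ be the first time that $|\phi_t|\ge4L$, or the end of the path if there is none. Let $E$ be the event that this level is reached. Define $X=v_0+\phi_\sigma$.

Increments have size at most 2, so $|\phi_\sigma|\le4L+2$ and $|X|\le4L+3$. Orthogonality of martingale increments gives $\mathbb E_{\hat\rho\hat M}X^2\le\mathbb E_{\hat\rho\hat M}f^2$.

From any prefix, the remaining increments of $\phi$ have total variance at most 1 under $\hat\rho\hat M$. By Kolmogorov's inequality, $\phi$ moves by at least 2 from its current value with probability at most $1/4$. When it first does so, it has moved by less than 4. Reaching $4L$ therefore requires at least $L$ successive such moves, and $\mathbb P_{\hat\rho\hat M}(E)\le4^{-L}$. By (5) and Lemma 1,

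$$\mathbb P_{\hat\rho M}(E)\le2\cdot4^{-L}+4\mathsf h^2.$$

We have $\mathbb E_{\hat\rho M}\psi_\sigma=0$, and $v_\sigma=f$ outside $E$. Hence

$$|\mathbb E_{\hat\rho M}(X-f)|=|\mathbb E_{\hat\rho M}(v_\sigma-f)|\le4\cdot4^{-L}+8\mathsf h^2.$$

Finally, $\phi_\sigma$ has mean zero under both $\rho\hat M$ and $\hat\rho\hat M$. Lemma 1 therefore gives

$$|\mathbb E_{\rho M}X-\mathbb E_{\hat\rho M}X|=\Big|\sum_y\phi_\sigma\,(\rho-\hat\rho)(M-\hat M)\Big|\le4(4L+2)\mathsf h^2.$$

The last two bounds sum to $16(L+1)\mathsf h^2+4\cdot4^{-L}$. Multiplying by 3 proves the lemma. ∎
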